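# On Low False-Positive Learning of Linear Classifiers in Time $2^{\tilde O(\sqrt d)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Asymmetric Support Vector Machine (ASVM) seeks a large core of the positive class while keeping the false-positive rate below a user tolerance $t$. Its convex objective does not ensure that the core found is nearly as large as the best one. We give an improper learner that provides this guarantee for arbitrary class distributions on the unit ball of $\mathbb R^d$. Its true false-positive rate is at most $t$. Its true-positive rate is within $\varepsilon$ of that of every linear classifier that meets the tolerance with class-margin $\gamma$. For fixed $\varepsilon$, it runs in time $\exp(\sqrt d\,\log(1/\gamma)\,\mathrm{polylog}(d/t))$. In particular, halfspaces with inverse quasi-polynomial margin are agnostically learnable under every distribution in time $2^{\tilde O(\sqrt d)}$. The main tool is a short, computable list of partitions of the negative class. For any unknown linear score, one of these partitions makes the score nearly constant or well spread on almost every cell.

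**Index Terms**—Low false-positive learning, Neyman–Pearson classification, agnostic learning, halfspaces, margin

## 1 Introduction

Mail filters, screening tests and intrusion detectors usually operate under a cap on false alarms. Their users want as many detections as the cap allows.

Wu, Lin, Chien, Chen and Chen [1] designed the ASVM for this purpose. It places two parallel hyperplanes, $w\cdot x=\rho$ and $w\cdot x=\rho-\gamma$. The positives above the first form the *core*, and few negatives may lie above the second. Wu et al. bound the false-positive rate of the result, and they tune its true-positive rate by grid search. Their analysis does not compare that rate with the best attainable one,
$$\mathrm{OPT}_\gamma(t)=\sup\big\{D_+\{w\cdot x\ge\rho\}:\ |w|\le1,\ \rho\in\mathbb R,\ D_-\{w\cdot x>\rho-\gamma\}\le t\big\}.$$
Here $D_+$ and $D_-$ are the class distributions on the unit ball of $\mathbb R^d$, with $d\ge3$.

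Approaching this value is a computational problem. Exhaustive search takes time exponential in $d$, and kernel methods take time exponential in $1/\gamma$ [2]. Both are exponential in $d$ once $\gamma\le1/d$. We prove the following.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$, $t\in(0,1)$ and $\gamma\in[2^{-d},1/2]$. There is a learner whose time and sample size are*
$$\exp\Big(\sqrt d\,\ln(1/\gamma)\,(\ln d)^{O(1)}\big(\varepsilon^{-1}\log_2(2/t)\big)^{O(1/\varepsilon^2)}\Big).$$
*For all $D_+$ and $D_-$, with probability at least $1-2^{-d}$, it returns $h:\mathbb R^d\to[0,1]$ such that*
$$\mathbb E_{D_-}h\le t,\qquad \mathbb E_{D_+}h\ge\mathrm{OPT}_\gamma(t)-\varepsilon.$$

The value $h(x)$ is the probability of predicting positive. The tolerance is met without slack. For fixed $\varepsilon$, the time is $2^{\tilde O(\sqrt d)}$ even when $t$ and $\gamma$ are both quasi-polynomially small.

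The proof has three parts. First, we show that a linear score is nearly normal unless some reweighting of relative mass $2^{-\tilde O(\sqrt d)}$ changes the covariance in a way that affects the score. Second, we turn this dichotomy into a feature space, computed from the negatives alone, that approximates any given halfspace from above. Third, a cascade removes the additive error in the false-positive rate.

Section 2 reviews earlier work and standard tools. Section 3 builds the feature space, and Section 4 proves Theorem 1. Section 5 compares the bound with others, and Section 6 concludes. Two longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Related Works

Scott and Nowak [3] gave statistical guarantees for constrained empirical risk minimization. Rigollet and Tong [4] and Narasimhan and Agarwal [5] studied convex relaxations, which, like the ASVM, optimize a surrogate. Finding a near-best halfspace is NP-hard [6]. Polynomial-time improper learning is impossible under average-case or lattice assumptions [7], [8].

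Kalai et al. [9] based agnostic learning on polynomial approximation. Shalev-Shwartz, Shamir and Sridharan [2] obtained time $\exp(\tilde O(1/\gamma))$ for margin $\gamma$. Kanade and Thaler [10] used one-sided approximation for the case $t=0$. Diakonikolas, Kane and Ren [11] fitted polynomials on data-dependent regions to learn disjunctions. The closest result to ours is the agnostic learner of [12], which takes time $2^{O(d/\log\log d)}$ on the Boolean cube.

For noise-free labels, Alman, Patel and Servedio [13] learned functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt d)}$. Patel and Vempala [14] did the same for polyhedra with a margin.

We borrow several ideas. Random regions correlated with an unknown vector appear in [13] and, as rectangles, in Lovett's work on the log-rank problem [15]. Gaussian reweighting is the basic step of stochastic localization [16], and Barak, Kothari and Steurer [17] also reweight at cost $\sqrt d$. Jiang, Lee and Vempala [18] studied the normality of inner products of log-concave vectors. We describe a unit vector by matrix exponentiated gradient updates [19], as is done for quantum states [20]. Our logistic probes use Minty's parametrization of a gradient map [21]. Cascades for rare detections go back to Viola and Jones [22].

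### 2.2 Standard Tools

Time is counted in operations on real numbers. We treat eigendecompositions, linear programs and smooth convex programs as solvable exactly in polynomial time. We use the following facts.

**(T1)** An event of probability $\alpha$ under $N(0,I)$ has probability at most $\sqrt\alpha\,e^{|\zeta|^2/2}$ under $N(\zeta,I)$. This is the Cauchy–Schwarz inequality.

**(T2)** [19] Let $|v|=1$ and $0<c\le1$. Let $M_1,\dots,M_j$ be symmetric matrices of norm at most 1, and let $W_i\propto\exp(\frac c2\sum_{l<i}M_l)$ have trace one. If $v^\top M_iv-\operatorname{tr}(W_iM_i)\ge c$ for all $i$, then $j\le4\ln d/c^2$.

**(T3)** (Two-constants theorem [23].) Let $f$ be analytic on a disk, with $|f|\le B$ on the disk and $|f|\le b$ on a diameter, where $b\le1\le B$. Then $|f|\le b^{1/3}B$ on the concentric disk of half the radius.

**(T4)** (Esseen's inequality [24].) A law with characteristic function $\chi$ has Kolmogorov distance $O\big(1/U+\int_{-U}^U|\chi(s)-e^{-s^2/2}|\,ds/|s|\big)$ from $N(0,1)$, for every $U>0$.

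**(T5)** (Jackson's theorem.) An $L$-Lipschitz function on an interval of length $\ell$ is within $\delta$ of a polynomial of degree $O(1+L\ell/\delta)$.

**(T6)** [25, Theorem 8.14] A Boolean class computed with $S$ real parameters and $S$ arithmetic operations, exponentials and comparisons has VC dimension $O(S^4)$.

## 3 A Feature Space Built from the Negative Class

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $\mu$ | a probability measure on $m$ points of the unit ball |
| $\omega$ | a *cell*, i.e., a function $\mathbb R^d\to[0,1]$ |
| $\lvert\omega\rvert$ | its mass $\mathbb E_\mu\omega$ |
| $\Pr_\omega,\mathbb E_\omega,\Sigma_\omega$ | probability, mean and covariance under $\omega\mu/\lvert\omega\rvert$ |
| $\Lambda_\omega(\eta)$ | $\ln\mathbb E_\omega\exp(\eta\cdot(x-\mathbb E_\omega x))$ |
| $\lVert a\rVert_T$ | $(a^\top Ta)^{1/2}$ |
| $N$ | $\lceil\delta^{-C_0/\varepsilon^2}\ln d\rceil$, where $\delta\in(0,1/2]$ and $C_0$ is a large constant |
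| $\kappa,\ \Theta,\ K$ | $N^{-120},\ N^4,\ \sqrt d\,N^{300}$ |

All implied constants are absolute. A *partition* of $\omega$ is a finite family of cells $\omega_i$ with sum $\omega$. Cells of mass zero are never split. We have
$$\Lambda_\omega(\eta)=\min_{c}\ \mathbb E_\omega[e^h-1-h],\qquad h=\eta\cdot x+c.\tag{1}$$
By (1) and the law of total variance, every partition satisfies
$$\sum_i|\omega_i|\Lambda_{\omega_i}\le|\omega|\Lambda_\omega,\qquad\sum_i|\omega_i|\Sigma_{\omega_i}\preceq|\omega|\Sigma_\omega.\tag{2}$$

### 3.2 A One-Sided Formulation

**Theorem 2.** *Let $S=\exp(\sqrt d\,\ln(1/\gamma)N^{O(1)})$. Given $\mu$, a randomized algorithm running in time $\mathrm{poly}(S,m)$ outputs at most $S$ functions, each computable with $S$ operations. Fix any $\rho$ and any $w$ with $|w|\le1$. With probability at least $1-e^{-dN}$, the span of these functions contains some $F\ge0$ with $F\ge1$ on $\{w\cdot x\ge\rho\}$ and*
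$$\mathbb E_\mu F\le(1+\varepsilon)\,\mu\{w\cdot x>\rho-\gamma\}+5\delta.$$

Write $\sigma^2=w^\top\Sigma_\omega w$. We call $\omega$ *smooth* if, for every real $u$,
$$\Pr_\omega\{u-\sigma/N\le w\cdot x\le u\}\le\varepsilon\Pr_\omega\{w\cdot x>u\}+\delta.$$
On a smooth cell, a polynomial of degree $\sqrt d\,N^{O(1)}$ will suffice. We show that other cells can be split with a definite gain.

### 3.3 The Effect of a Partition

In Sections 3.3 and 3.4 and in the Appendix, fix a *parent* cell $\omega$ with covariance $\Sigma$. Masses are taken relative to the parent. Assume
$$\operatorname{tr}\Sigma\le100d,\qquad w^\top\Sigma w=1,\qquad|w|\le10.$$

We divide $w$ into spectral bands. Let $s_k=2^{-k}\cdot100d/\kappa$, and let $n$ be the first index with $s_n\le\kappa^2/100$. Then $n\le N$. Put $q_k=s_k(\Sigma+s_kI)^{-1}w$ and, for $1\le k\le n$,
$$z_k=q_{k-1}-q_k,\qquad T_k=\Sigma+s_{k-1}I,\qquad p_k=(\Sigma+T_k)z_k.$$
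Abbreviate $\|a\|=\|a\|_\Sigma$ and $\|a\|_k=\|a\|_{T_k}$. Thus $\|a\|\le\|a\|_n\le\dots\le\|a\|_1$.

On an eigenspace of $\Sigma$ with eigenvalue $\lambda$, the map $w\mapsto z_k$ multiplies by
$$m_k=\frac{s_k\lambda}{(2s_k+\lambda)(s_k+\lambda)}.$$
These numbers satisfy $m_k^2(\lambda+s_{k-1})\le\lambda m_k$ and $\sum_{j\le k}m_j\le\lambda/(\lambda+s_k)$. Also $\|w-q_0\|\le\kappa$ and $\|q_n\|\le\kappa$. Hence
$$\sum_k\|z_k\|_k^2\le1,\qquad\Big\|\sum_{j<k}z_j\Big\|_k\le1,\qquad\Big\|w-\sum_kz_k\Big\|\le2\kappa.\tag{3}$$

For a matrix $C\succeq0$, define a test and a potential:
$$Q(C)=\sum_{k=1}^n\big\|(C+T_k)^{-1}p_k-z_k\big\|_k^2,\qquad V(C)=\sum_{k=0}^n\min_q\big\{q^\top Cq+s_k|w-q|^2\big\}.$$
Note that $Q(\Sigma)=0$ and $0\le V(C)\le(n+1)w^\top Cw$. Moreover,
$$\|(C+T_k)^{-1}p_k\|_k\le\|p_k\|_{T_k^{-1}}\le2\|z_k\|_k.$$
Therefore $Q(C)=v^\top M(C)v$, where $v=\Sigma^{1/2}w$ is a unit vector and $0\preceq M(C)\preceq9I$. The matrix $M(C)$ can be computed without knowing $w$.

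**Lemma 3.** *Every partition of the parent satisfies*
$$\sum_i|\omega_i|V(\Sigma_{\omega_i})\le V(\Sigma)-\tfrac14\sum_i|\omega_i|Q(\Sigma_{\omega_i}).$$

**Proof.** The $k$th minimum in $V(\Sigma)$ is attained at $q_k$, and $s_k(w-q_k)=\Sigma q_k$. Completing the square shows that the $k$th term of $V(C)$ equals
$$q_k^\top Cq_k+s_k|w-q_k|^2-G_k,\qquad G_k=\|(C-\Sigma)q_k\|^2_{(C+s_kI)^{-1}}.$$
The $k$th term of $Q(C)$ is at most $\|(C-\Sigma)z_k\|^2_{(C+T_k)^{-1}}\le2G_{k-1}+2G_k$. So $Q(C)\le4\sum_kG_k$. Average over the partition and apply (2). □

### 3.4 Splitting a Cell

Define
$$P_k=\Sigma+T_k-\frac{(1-\kappa)\,p_kp_k^\top}{p_k\cdot z_k+2\kappa}.$$
By Cauchy–Schwarz, and because $0\le p_k\cdot z_k\le2$,
$$0\preceq P_k\preceq2T_k,\qquad z_k^\top P_kz_k\le4\kappa.\tag{4}$$

We use two properties of a cell $A$.

- $A$ is *$k$-light* if there are vectors $a,b$ with $\|a-z_k\|_k,\|b+z_k\|_k=O(\kappa)$ such that $\Lambda_A(\Theta a)$ and $\Lambda_A(\Theta b)$ are at most $\frac12\Theta^2\|z_k\|^2+O(\kappa\Theta^2)$.
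- $A$ is *firm* if $\nabla^2\Lambda_A(\eta)\succeq\Sigma-P_k$ for all $k$ and all $\eta$ with $\|\eta\|_n\le4\Theta$.

Let $\tilde x=T_n^{-1/2}(x-\mathbb E_\omega x)$. We first split off the part of the parent where $|\tilde x|^2>d/\kappa$. It has mass at most $\kappa$. All cells below lie in the remaining part.

**Probes.** Let $r$ be a cell and let $g\sim N(0,I)$. At a *level* $k\le n$, center $x$ at $\mathbb E_rx$, and let $(y,c)$ minimize
$$e^K\,\mathbb E_r\ln(1+e^{y\cdot x+c})-c+\tfrac12\|y\|_k^2-d^{-1/4}\,y\cdot T_k^{1/2}g.\tag{5}$$
With $\phi=1/(1+e^{-y\cdot x-c})$, put
$$\psi_g=\phi(1-\phi),\qquad\beta_g=\phi\,\mathbf 1\{\phi\le e^{-K/2}\}.$$
At level $n+1$, put
$$\psi_g=\min\{1,e^{-K}L_g\},\qquad L_g(x)=\exp\big(d^{-1/4}g\cdot\tilde x-\tfrac12d^{-1/2}|\tilde x|^2\big).$$
At any level, $g$ is *heavy* if $\mathbb E_r\psi_g\ge e^{-2K}$. It is *deviant* if it is heavy and $Q(\Sigma_{r\psi_g})>\kappa^2$.

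**Lemma 4.** *Suppose that $g$ is deviant with probability at most $e^{-K}$.*

*(a) At a level $k\le n$, except with probability $O(\kappa)$, the cell $r\beta_g$ is $k$-light and $\mathbb E_r\beta_g\ge e^{-K}/2$. The bound $\mathbb E_r\beta_g\le e^{-K}$ always holds.*

*(b) At level $n+1$, the cell $r$ is firm.*

**Lemma 5.** *Let $A$ be firm, and put $\Delta_A(\eta)=\Lambda_A(\eta)-\frac12\|\eta\|^2$. For each $k$, let $\|a_k-z_k\|_k,\|b_k+z_k\|_k=O(\kappa)$. Suppose that*
$$\Delta_A(\Theta a_k),\quad\Delta_A(\Theta b_k),\quad\operatorname{Var}_A(z_k\cdot x)-\|z_k\|^2,\quad\operatorname{Var}_A\Big(\big(w-\textstyle\sum_jz_j\big)\cdot x\Big)\tag{6}$$
*are all at most $N^{-100}$. Then, for every $u$,*
$$\Pr_A\{u-1/N\le w\cdot x\le u\}\le\varepsilon\Pr_A\{w\cdot x>u\}+\delta/2.$$

Both lemmas are proved in the Appendix.

**The procedure.** Its input is a positive semidefinite matrix $W$ of trace one, which stands in for $vv^\top$. It starts at level 1. To process a cell at level $k$, set $r$ equal to that cell. Repeat the steps below, at most $e^{3K}$ times, until $r$ retains at most a fraction $\kappa$ of the cell's mass.

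1. Draw a list of $J=\lceil e^{2K}\rceil$ independent vectors $g$.
2. If some heavy listed $g$ has $\operatorname{tr}(WM(\Sigma_{r\psi_g}))\ge2\kappa^2/3$, subtract $r\psi_g$ from $r$. Call the subtracted cell a *witness*.
3. Otherwise, if $k\le n$, subtract all $J$ cells $r\beta_g/J$ from $r$ and pass each to level $k+1$. If $k=n+1$, call $r$ *final* and stop processing it.

The cells that are not passed on form a partition of the parent. The run involves $e^{O(nK)}$ cells and probes.

A list *fails* in either of two cases:

- Deviant vectors have probability above $e^{-K}$, but none is listed.
- They have probability at most $e^{-K}$, but the listed fraction of exceptions to Lemma 4(a) exceeds its expectation by $\kappa$.

Given the past, a list fails with probability at most $\exp(-e^K)$. This is immediate in the first case and follows from Hoeffding's inequality in the second.

**Lemma 6.** *Without knowing $w$, one can generate $\exp(\sqrt d\,N^{O(1)})$ partitions with the following property. If no list fails, then either the parent is smooth or one of the partitions satisfies*
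$$\sum_i|\omega_i|V(\Sigma_{\omega_i})\le V(\Sigma)-\kappa^3/12.$$

**Proof.** *Step 1.* Call a run *faithful* if $|\operatorname{tr}(WM)-v^\top Mv|<\kappa^2/3$ for the matrix $M$ of every heavy listed probe. Begin with $W=I/d$. After each run, branch over all its matrices $\pm M/9$, update $W$ as in (T2) with $c=\kappa^2/27$, and run again.

An unfaithful run always has a branch that satisfies the inequality in (T2). So a faithful run occurs within depth $O(\kappa^{-4}\ln d)$. The tree up to that depth has the stated size. Consider a faithful run in it.

*Step 2.* Every witness has $Q\ge\kappa^2/3$. If the witnesses have total mass at least $\kappa$, Lemma 3 gives the required decrease. Assume that their mass is smaller.

When the procedure reaches its third instruction, no listed vector is deviant. The list has not failed, so Lemma 4 applies. Every subtraction therefore removes at least a fraction $e^{-2K}$ of $r$, and the limit on repetitions is not reached.

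At each level $k\le n$, the leftovers and the passed cells that are not $k$-light have mass $O(\kappa)$. Let $\mathcal A$ consist of the final cells that have a $k$-light ancestor for every $k$. These cells are firm and have total mass $1-O(n\kappa)$.

*Step 3.* Give each $A\in\mathcal A$ the vectors $a_k,b_k$ of its ancestors. By (2) and $\Lambda\ge0$,
$$\sum_{A\in\mathcal A}|A|\,\Delta_A(\Theta a_k)\le O(n\kappa\Theta^2).$$
Firmness and (4) give $\Delta_A(\Theta a_k)\ge-O(\kappa\Theta^2)$ for each $A$. The same two bounds hold for $b_k$.

Similarly, the third quantity in (6) is at least $-4\kappa$ and has weighted sum at most $O(n\kappa)$. The fourth is nonnegative and has weighted sum at most $4\kappa^2$.

By Markov's inequality, the hypotheses of Lemma 5 hold outside mass $O(N^{-10})$. Averaging its conclusion shows that the parent is smooth. □

### 3.5 Proof of Theorem 2

Return to the original $w$. Put $\gamma_0=\gamma\sqrt{\delta/d}/30$. For each cell, define
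$$B_\omega=\Sigma_\omega+\gamma_0^2I,\qquad\ell(\omega)=\|w\|_{B_\omega}.$$
Call $\omega$ *narrow* if $\ell(\omega)\le10\gamma_0$. Assume for now that no list fails.

*Step 1: One phase.* Take a cell $\omega$ that is neither smooth nor narrow. Change coordinates so that $B_\omega=I$, scale $w$ to unit length, and measure mass relative to $\omega$. A subcell is *active* if it is not smooth, its covariance has trace at most $100d$, and the variance of $w\cdot x$ on it exceeds $1/100$.

In each round, split every active cell by Lemma 6, applied with $w$ divided by its standard deviation on that cell. Since $V$ is quadratic in $w$, its mass-weighted sum falls by at least $\kappa^3/1200$ times the active mass. That sum starts at no more than $n+1$. After $O(n/\kappa^3)$ rounds, the active mass is at most $1/100$. By (2), cells with trace above $100d$ also have mass at most $1/100$.

Every other nonsmooth cell $A$ has $\ell(A)^2\le\ell(\omega)^2/50$. Moreover, $\sum|A|\ell(A)^2\le\ell(\omega)^2$. Cauchy–Schwarz gives
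$$\sum_{A\text{ not smooth}}|A|\,\ell(A)\le2\ell(\omega)/\sqrt{50}<\ell(\omega)/2.$$

*Step 2: All phases.* Start from the constant cell 1, for which $\ell\le2$. After $O(\ln(1/(\gamma_0\delta)))$ phases, cells that are neither smooth nor narrow have mass at most $\delta$.

The algorithm does not know which partitions to choose or when to stop splitting, so it tries every choice. This creates at most $S$ cells and lists. Some list fails with probability at most $S\exp(-e^K)\le e^{-dN}$.

*Step 3: The features.* For each generated cell of positive mass, let
$$\mathcal E_\omega=\{x:\|x-\mathbb E_\omega x\|_{B_\omega^{-1}}^2\le d/\delta\}.$$
Then $\Pr_\omega\mathcal E_\omega\ge1-\delta$, and $w\cdot x$ varies by at most $2\ell(\omega)\sqrt{d/\delta}$ on $\mathcal E_\omega$. Output every generated cell $\omega$, together with the products of $\omega\mathbf 1_{\mathcal E_\omega}$ with all monomials of degree at most $\sqrt d\,N^{O(1)}$.

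Set $F=\sum_\omega\omega F_\omega$, summed over the partition from Step 2. Let $F_\omega=1$ outside $\mathcal E_\omega$. Let $F_\omega=1$ everywhere if $\omega$ has mass zero or is neither smooth nor narrow. Two cases remain.

- If $\omega$ is narrow, the score varies by less than $\gamma$ on $\mathcal E_\omega$. There we take $F_\omega=1$ if $\mathcal E_\omega$ meets $\{w\cdot x\ge\rho\}$, and $F_\omega=0$ otherwise.
- If $\omega$ is smooth and not narrow, then $\ell(\omega)\le2\sigma$. Consider the ramp that rises from 0 at $\rho-\sigma/N$ to 1 at $\rho$. By (T5), on $\mathcal E_\omega$ some polynomial in $w\cdot x$ of the allowed degree lies between the ramp and the ramp plus $2\delta$. We use this polynomial.

In both cases, $\mathbb E_\omega F_\omega\le(1+\varepsilon)\Pr_\omega\{w\cdot x>\rho-\gamma\}+4\delta$. Every $F_\omega$ is nonnegative and is at least 1 on $\{w\cdot x\ge\rho\}$. Summing over the cells proves the theorem. □

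## 4 Generalization Performance

Using Theorem 2 directly would require $\delta\ll t$, which puts a power of $1/t$ in the exponent. A cascade avoids this.

**Proof of Theorem 1.** Put $\varepsilon_0=\varepsilon/50$, $t'=(1+\varepsilon_0)t$ and $\delta=\varepsilon_0^2/(5\log_2(2/t))$. We apply Theorem 2 with $\varepsilon_0$ and $\delta$. Fix a feasible pair $(w,\rho)$ whose value is within $\varepsilon_0$ of $\mathrm{OPT}_\gamma(t)$. Draw $m$ instances from each class. Call a positive instance a *core instance* if $w\cdot x\ge\rho$.

*Step 1: Uniform convergence.* Every possible output $h$ below is evaluated by one fixed program with $\mathrm{poly}(S)$ parameters and operations. Here $S$ does not depend on $m$. Apply (T6) to the sets $\{h>u\}$, and take $m=\mathrm{poly}(S)/(\varepsilon_0t)^2$.

With probability at least $1-2^{-d-1}$, the empirical and true means of every such $h$ differ by at most $\varepsilon_0t$ in both classes. The same holds for the two halfspaces defined by $(w,\rho)$. In particular, at most $t'm$ negatives have $w\cdot x>\rho-\gamma$.

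*Step 2: Rejection stages.* Suppose $qm$ negatives survive, with $q>t'/\varepsilon_0$. Let $\mu$ be uniform on them. Theorem 2 supplies a space containing some $F$ with $\mathbb E_\mu F\le2t'/q+5\delta$. Among the functions $f$ in that space that are nonnegative on the sample, minimize
$$4\,\mathbb E_\mu f+\frac1m\sum_{\text{surviving positives}}(1-f(x))_+.$$
This is a linear program. Reject all points with $f<1/2$.

Comparison with the zero function gives $\mathbb E_\mu f\le1/4$. So at most half of the negatives survive the stage.

Now compare with $f+F$, which has no loss on core instances and no greater loss on the other positives. Optimality shows that the core instances contribute at most $4\mathbb E_\mu F$ to the objective of $f$. Hence the stage rejects at most $8m(2t'/q+5\delta)$ of them.

There are at most $\log_2(1/t)$ such stages, and the ratios $t'/q$ sum to at most $2\varepsilon_0$. In total, at most $33\varepsilon_0m$ core instances are lost.

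*Step 3: The last stage.* Now $q\le t'/\varepsilon_0$. If no negative survives, take $f=1$. Otherwise build one more feature space. Maximize the sum of $\min(f,1)$ over the surviving positives, subject to $f\ge0$ on the sample and
$$\frac1m\sum_{\text{surviving negatives}}f(x)\le(1-\varepsilon_0)t.$$
For $F$, the left side is at most $(1+\varepsilon_0)t'+5\delta q\le(1+2\varepsilon_0)t'$. So $(1-4\varepsilon_0)F$ is feasible.

Let $h=0$ on rejected points, and let $h$ be $f$ clipped to $[0,1]$ elsewhere. Step 1 gives $\mathbb E_{D_-}h\le t$. Adding the losses gives $\mathbb E_{D_+}h\ge\mathrm{OPT}_\gamma(t)-40\varepsilon_0$. The calls to Theorem 2 fail with total probability at most $Ne^{-dN}\le2^{-d-1}$. □

## 5 Performance Evaluation

The comparisons in this section concern proved bounds only.

### 5.1 Comparison with Agnostic Learners

Count a pair $(w,\rho)$ as wrong on positives with $w\cdot x<\rho$ and on negatives with $w\cdot x>\rho-\gamma$.

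**Corollary 7.** *Fix $\varepsilon>0$ and let $\gamma\in[2^{-d},1/2]$. Under any labeled distribution on the unit ball, one can learn with high probability a classifier whose error is within $\varepsilon$ of that of the best pair with $|w|\le1$. The time is $\exp(\sqrt d\,\ln(1/\gamma)(\ln d)^{O(1)})$.*

**Proof.** If one class has probability below $\varepsilon/2$, a constant classifier suffices. Otherwise both classes can be sampled efficiently. Run Theorem 1 with accuracy $\varepsilon/4$ for every positive multiple $t<1$ of $\varepsilon/4$. One of these outputs, or a constant, has error within $\varepsilon/2$ of the optimum. Select among them on a fresh sample. □

On $\{0,1\}^d$, scaled into the unit ball, integer weights of size at most $H$ give margin $1/(dH)$. Thus halfspaces with quasi-polynomial weights are agnostically learnable in time $2^{\tilde O(\sqrt d)}$. The time remains subexponential for weights of $d^{0.49}$ bits. For these classes, this improves the bound $2^{O(d/\log\log d)}$ of [12]. That work also treats compositions of halfspaces and is stated without a margin.

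### 5.2 Comparison with Fixed Kernels

The features in Theorem 2 depend on the data. A fixed space that approximates all majority functions on $d$ bits pointwise within $1/3$ must have dimension $2^{\Omega(d)}$ [26]. These functions already have margin $\Omega(1/d)$. So the pointwise approximation argument of [2] cannot give our bound.

### 5.3 Limitations

The classifier is randomized and is not a halfspace. The running time is doubly exponential in $\tilde O(1/\varepsilon^2)$, and its logarithmic factors make the algorithm impractical. We do not remove the margin assumption, and we prove no matching lower bound for fixed $\varepsilon$.

## 6 Conclusions

The best true-positive rate that a linear classifier with a margin attains under a false-positive tolerance can be approached in time $2^{\tilde O(\sqrt d)}$. No assumption beyond boundedness is needed on either class, and both the margin and the tolerance may be quasi-polynomially small. The proof partitions the negative class until the unknown score is nearly constant or well spread on almost every cell.

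## Appendix A

### A.1 Proof of Lemma 4

**(a)** Drop the index $k$, and center $x$ at $\mathbb E_rx$. Write $\operatorname{sp}(u)=\ln(1+e^u)$ and
$$G(y)=\min_c\{e^K\mathbb E_r\operatorname{sp}(y\cdot x+c)-c\}.$$
At the minimizing $c$, we have $e^K\mathbb E_r\phi=1$. Differentiation gives
$$\nabla G=e^K\mathbb E_r[\phi x],\qquad\nabla^2G=\alpha\,\Sigma_{r\phi(1-\phi)},\qquad\alpha=e^K\mathbb E_r[\phi(1-\phi)].$$
The minimizer of (5) solves $\nabla G(y)+Ty=\xi$, where $\xi=d^{-1/4}T^{1/2}g$.

*Step 1.* For $|\theta|\le\Theta$, let $y_\theta$ solve this equation with $\xi+\theta p$ in place of $\xi$. This shifts $g$ by a vector of squared length at most $4\Theta^2\sqrt d$. By (T1), the shifted vector is deviant with probability at most $e^{-K/4}$.

By Fubini's theorem and Markov's inequality, except with probability $2\kappa$, the deviant values of $\theta$ have Lebesgue measure at most $\kappa$ and $|g|^2\le d/\kappa$. Assume both. Then $\|\xi+\theta p\|_{T^{-1}}^2\le\kappa K/2$ throughout.

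*Step 2.* At $y=y_\theta$,
$$\mathbb E_r\big[(e^K\phi-1)(\operatorname{logit}\phi-\operatorname{logit}e^{-K})\big]=y\cdot\nabla G(y)=y\cdot(\xi+\theta p)-\|y\|_T^2\le\kappa K/8.$$
The integrand is nonnegative. It is at least $Ke^K\phi/4$ where $\phi>e^{-K/2}$. Hence
$$e^K\,\mathbb E_r[\phi;\ \phi>e^{-K/2}]\le\kappa/2.\tag{7}$$
This proves the claims about $\mathbb E_r\beta_g$. It also gives $\alpha\ge1-\kappa$, so every shifted vector is heavy.

*Step 3.* We have $y_\theta'=(\alpha C+T)^{-1}p$, where $C$ is the covariance of the probe. Always $\|y'_\theta\|_T\le2$. Replacing $\alpha$ by 1 changes this vector by $O(\kappa)$ in the $T$-norm. Thus $\|y_\theta'-z\|_T=O(\kappa)$ whenever $\theta$ is not deviant.

It follows that $a=(y_\Theta-y_0)/\Theta$ satisfies $\|a-z\|_T=O(\kappa)$. Integrating along the path,
$$\begin{aligned}G(y_\Theta)-G(y_0)-\Theta a\cdot\nabla G(y_0)&=\int_0^\Theta\theta\,p\cdot y_\theta'\,d\theta-\tfrac12\Theta^2\|a\|_T^2\\&=\tfrac12\Theta^2\|z\|^2+O(\kappa\Theta^2).\end{aligned}\tag{8}$$

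*Step 4.* Let $u=y_0\cdot x+c_0$ and $h=\Theta a\cdot x+c_\Theta-c_0$, where $c_\theta$ is the minimizing offset. Let $\phi=\operatorname{sp}'(u)$. The left side of (8) equals
$$e^K\,\mathbb E_r[\operatorname{sp}(u+h)-\operatorname{sp}(u)-\phi h],$$
and this integrand is nonnegative.

The logistic weights at $\theta=0$ and $\theta=\Theta$ have equal means, so $h$ cannot have a strict constant sign on the support of $r$. Its oscillation there is at most $4\Theta\sqrt{d/\kappa}$. Hence $|h|\le K/8$. For $\phi\le e^{-K/2}$ and $|s|\le K/8$,
$$\operatorname{sp}''(u+s)=\frac{\phi(1-\phi)e^s}{(1-\phi+\phi e^s)^2}\ge(1-\kappa)\phi e^s.$$
The integrand is therefore at least $(1-\kappa)\beta_g(e^h-1-h)$. By (1) and (7), the quantity in (8) is at least $(1-2\kappa)\Lambda_{r\beta_g}(\Theta a)$. This is the required bound for $a$. The same argument applies to $b=(y_{-\Theta}-y_0)/\Theta$.

**(b)** If $Q(C)\le\kappa^2$, then $p_k^\top(C+T_k)^{-1}p_k\le p_k\cdot z_k+2\kappa$. By Cauchy–Schwarz,
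$$C+T_k\succeq\frac{p_kp_k^\top}{p_k\cdot z_k+2\kappa}.\tag{9}$$

Fix $\eta$ with $\|\eta\|_n\le4\Theta$. Draw $x$ from the measure proportional to $e^{\eta\cdot x}r\mu$. Its covariance is $\nabla^2\Lambda_r(\eta)$. Given $x$, draw
$$g\sim N\big(d^{1/4}T_n^{1/2}\eta+d^{-1/4}\tilde x,\ I\big).$$
The mean of this Gaussian has squared length at most $K/4$. The conditional law of $x$ given $g$ is proportional to $L_g\,r\mu$.

For a standard Gaussian $g$ and fixed $x$, consider three events.

- The vector $g$ is deviant. This has probability at most $e^{-K}$.
- We have $L_g(x)>e^K$. This has probability at most $e^{-K}$, since $\mathbb EL_g(x)=1$.
- The vector $g$ is not heavy. Then $L_g<2e^{-K}$ on at least half of $r$. Since $\mathbb EL_g^{-1}\le e^{\sqrt d/\kappa}$ pointwise, this has probability at most $4e^{-K+\sqrt d/\kappa}$.

By (T1), their union has probability at most $\kappa$ under our joint law. Weight that law by $\min\{1,e^K/L_g(x)\}$, and restrict it to heavy, nondeviant $g$. The result has mass at least $1-\kappa$. Its $x$-marginal is a mixture of cells $r\psi_g$ whose covariances satisfy (9). The law of total variance gives $\nabla^2\Lambda_r(\eta)\succeq\Sigma-P_k$. □

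### A.2 Proof of Lemma 5

Center $x$ at $\mathbb E_Ax$, and drop the subscript $A$. By firmness,
$$\Gamma_k(\eta)=\Delta(\eta)+\tfrac12\|\eta\|_{P_k}^2$$
is convex on $\{\|\eta\|_n\le4\Theta\}$. It vanishes at 0. By (4), $\|a_k\|_{P_k}^2$ and $\|b_k\|_{P_k}^2$ are $O(\kappa)$. Consequently,
$$\Gamma_k(\theta a_k),\ \Gamma_k(\theta b_k)\le2N^{-100}\qquad(0\le\theta\le\Theta).\tag{10}$$

*Step 1: The scores $a_k\cdot x$ and $z_k\cdot x$ are close.* Drop the index $k$, and put $\theta_0=N^{-31}$. A subscript $\theta$ denotes the measure reweighted by $e^{\theta a\cdot x}$. By (10) and Taylor's formula, some $\theta\in[0,\theta_0]$ satisfies
$$\operatorname{Var}_\theta(a\cdot x)\le\|z\|^2+O(N^{-38}).$$
We have $\Lambda\ge0$, $\mathbb Ee^{a\cdot x}\le2$ and $|z\cdot x|\le2\sqrt{d/\kappa}\le e^N$. Splitting at $a\cdot x=8N$ gives
$$\operatorname{Var}_\theta(z\cdot x)\le e^{8N\theta_0}\operatorname{Var}(z\cdot x)+2e^{-2N}\le\|z\|^2+O(N^{-30}).$$
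Firmness gives $\operatorname{Var}_\theta(\frac{a+z}2\cdot x)\ge\|z\|^2-O(\kappa)$. By the parallelogram law, $\operatorname{Var}_\theta((a-z)\cdot x)=O(N^{-30})$.

The reweighted measure has $\chi^2$-divergence at most $e^{\Lambda(2\theta a)}-1=O(N^{-62})$ from the original. So its total variation distance from the original is $O(N^{-31})$, and $|\mathbb E_\theta z\cdot x|=O(N^{-31})$. By convexity, $0\le\mathbb E_\theta a\cdot x\le\Lambda(2\theta_0a)/\theta_0=O(N^{-31})$. Chebyshev's inequality now gives
$$\Pr\{|(a-z)\cdot x|>N^{-10}\}=O(N^{-10}).$$

The same holds for $b+z$. Thus there is an event $\mathcal G$ of probability $1-O(N^{-9})$ on which all of $|(a_k-z_k)\cdot x|$, $|(b_k+z_k)\cdot x|$ and $|(w-\sum_jz_j)\cdot x|$ are at most $N^{-10}$.

Suppose that $\Lambda(2\eta)\le\ln N$ and that $|(\eta'-\eta)\cdot x|\le N^{-5}$ on $\mathcal G$. Cauchy–Schwarz and $\Lambda\ge0$ then give
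$$\ln\mathbb E[e^{\eta'\cdot x};\mathcal G]=\Lambda(\eta)+O(N^{-4}).\tag{11}$$

*Step 2: An upper bound for the sum.* Put $R=\sqrt{(\ln N)/3}$ and $u_k=a_1+\dots+a_k$, with $u_0=0$. By (3), $\|u_{k-1}\|_k\le2$. Hence
$$\|u_k\|_{P_k}^2=\|u_{k-1}\|_{P_k}^2+O(\sqrt\kappa).$$
Let $0\le\theta\le4R$ and $\lambda=1-\theta/\Theta$. Then $\theta u_k=\lambda(\theta u_{k-1}/\lambda)+(1-\lambda)\Theta a_k$. Convexity of $\Gamma_k$ and (10) yield
$$\Delta(\theta u_k)\le\lambda\,\Delta(\theta u_{k-1}/\lambda)+O(N^{-3}).$$
Over $n$ iterations, the scalar argument grows by a factor of at most 2. Therefore $\Delta(\theta u_k)\le O(N^{-2})$ for all $k$ and all $0\le\theta\le2R$. Since $\|u_k\|\le1+O(n\kappa)$, we also have $\Lambda(\theta u_k)\le\ln N$ in this range.

*Step 3: The matching lower bound.* Let $0\le\theta\le R$ and $\lambda=\Theta/(\Theta+\theta)$. Then
$$\lambda\theta u_k+(1-\lambda)\Theta b_k=\lambda\theta(u_{k-1}+a_k+b_k).$$
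By (11), the value of $\Lambda$ at this point is at least $\Lambda(\lambda\theta u_{k-1})-O(N^{-4})$. Also $\|a_k+b_k\|_k=O(\kappa)$. Convexity of $\Gamma_k$ and (10) yield
$$\lambda\,\Delta(\theta u_k)\ge\Delta(\lambda\theta u_{k-1})-O(N^{-3}).$$
Iterating gives $\Delta(\theta u_n)\ge-O(N^{-2})$.

Apply (11) with $\eta=\theta u_n$ and $\eta'=\theta w$. For negative $\theta$, exchange the roles of $a_k$ and $b_k$. We conclude that
$$f(\zeta)=e^{-\zeta^2/2}\,\mathbb E[e^{\zeta\,w\cdot x};\mathcal G]\quad\text{satisfies}\quad|f-1|\le1/N\ \text{ on }[-R,R].\tag{12}$$

*Step 4: Thin slabs.* Put $U=2\sqrt{\ln(8/\delta)}$. By taking $C_0$ large, we make $U/R$ at most any prescribed constant times $\varepsilon$. The complement of $\mathcal G$ has probability at most $\delta/4$. If $|u|>U$, then (12) and the Chernoff bound show that the slab has probability at most $\delta/4$ within $\mathcal G$.

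Now let $|u|\le U$. Since $|f(\zeta)|\le f(\operatorname{Re}\zeta)e^{(\operatorname{Im}\zeta)^2/2}$, we have $|f-1|\le3N^{1/24}$ on the disk $|\zeta-u|\le R/2$. By (T3), $|f-1|\le3N^{-7/24}$ on the disk $|\zeta-u|\le R/4$. The Schwarz lemma gives
$$|f(u+is)-f(u)|=O(|s|N^{-7/24})\qquad(|s|\le R/4).$$

Reweight the cell by $e^{u\,w\cdot x}\mathbf 1_{\mathcal G}$. Under this law, $w\cdot x-u$ has characteristic function $e^{-s^2/2}f(u+is)/f(u)$. By (T4), its Kolmogorov distance from $N(0,1)$ is $O(1/R)$. So the interval $[u-1/N,u]$ has reweighted probability $O(1/R)$, while $(u,u+1/U]$ has reweighted probability $\Omega(1/U)$.

The weight varies by a bounded factor across these two intervals. Their original probabilities within $\mathcal G$ therefore have ratio $O(U/R)\le\varepsilon$. □

## References

[1] S.-H. Wu, K.-P. Lin, H.-H. Chien, C.-M. Chen, and M.-S. Chen, "On Generalizable Low False-Positive Learning Using Asymmetric Support Vector Machines," *IEEE Trans. Knowledge and Data Eng.*, 2013.

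[2] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning Kernel-Based Halfspaces with the 0-1 Loss," *SIAM J. Computing*, 2011.

[3] C. Scott and R. Nowak, "A Neyman-Pearson Approach to Statistical Learning," *IEEE Trans. Information Theory*, 2005.

[4] P. Rigollet and X. Tong, "Neyman-Pearson Classification, Convexity and Stochastic Constraints," *J. Machine Learning Research*, 2011.

[5] H. Narasimhan and S. Agarwal, "Support Vector Algorithms for Optimizing the Partial Area Under the ROC Curve," arXiv:1605.04337.

[6] V. Guruswami and P. Raghavendra, "Hardness of Learning Halfspaces with Noise," *SIAM J. Computing*, 2009.

[7] A. Daniely, "Complexity Theoretic Limitations on Learning Halfspaces," *Proc. STOC*, 2016.

[8] S. Tiegel, "Hardness of Agnostically Learning Halfspaces from Worst-Case Lattice Problems," *Proc. COLT*, 2023.

[9] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, "Agnostically Learning Halfspaces," *SIAM J. Computing*, 2008.

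[10] V. Kanade and J. Thaler, "Distribution-Independent Reliable Learning," *Proc. COLT*, 2014.

[11] I. Diakonikolas, D. Kane, and L. Ren, "Faster Algorithms for Agnostically Learning Disjunctions and Their Implications," *Proc. COLT*, 2025.

[12] "Subexponential-Time Agnostic Learning of Halfspace Compositions," arXiv:2612.42369.

[13] J. Alman, S. Patel, and R. Servedio, "Learning Functions of Halfspaces," arXiv:2603.08700.

[14] S. Patel and S. Vempala, "Tight Bounds for Learning Polyhedra with a Margin," arXiv:2604.14614.

[15] S. Lovett, "Communication Is Bounded by Root of Rank," *J. ACM*, 2016.

[16] R. Eldan, "Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme," *Geometric and Functional Analysis*, 2013.

[17] B. Barak, P. Kothari, and D. Steurer, "Quantum Entanglement, Sum of Squares, and the Log Rank Conjecture," *Proc. STOC*, 2017.

[18] H. Jiang, Y.T. Lee, and S. Vempala, "A Generalized Central Limit Conjecture for Convex Bodies," *Geometric Aspects of Functional Analysis*, 2020.

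[19] K. Tsuda, G. Rätsch, and M. Warmuth, "Matrix Exponentiated Gradient Updates for On-Line Learning and Bregman Projection," *J. Machine Learning Research*, 2005.

[20] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online Learning of Quantum States," *Proc. NeurIPS*, 2018.

[21] G. Minty, "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Math. J.*, 1962.

[22] P. Viola and M. Jones, "Fast and Robust Classification Using Asymmetric AdaBoost and a Detector Cascade," *Proc. NIPS*, 2002.

[23] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[24] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, second ed. Wiley, 1971.

[25] M. Anthony and P. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge Univ. Press, 1999.

[26] A. Sherstov, "The Pattern Matrix Method," *SIAM J. Computing*, 2011.
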